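# Gradient descent on finite-width ReLU networks is fractional Brownian in its initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes one gradient descent trajectory of a finite-width multi-layer network when the sample size $m$ is proportional to the dimension $n$. We ask how that trajectory responds to a small change of its initialization or training set. For ReLU networks of any depth and Gaussian features, we show that every iteration takes the square root of the perturbation. A change of size $\varepsilon$ in the initialization, with $1/n\ll\varepsilon\ll1$, has size $\varepsilon^{2^{-t}}$ after $t$ iterations. The exact leading constant can be computed from one training run. As a function of the initialization, the trained prediction is locally a fractional Brownian motion with Hurst index $2^{-t}$.

As a statistical application, deleting one sample moves the network by order $n^{-2^{-t}}$, whereas differentiation through training predicts at most $n^{-1/2+o(1)}$. For two-layer networks with sufficiently noisy labels, we prove a lower bound with constants independent of time. One sample then changes the weights at order one within $\log_2\log n+O(1)$ iterations, and this time is exact for a single neuron.

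## 1. Introduction

### 1.1. Overview

Consider ReLU networks of width $q$ and depth $L\ge2$,
$$
f_{W,v}(x)=\mathfrak h_v(W^\top x),\qquad \mathfrak h_v(u)=V_L^\top\big(V_{L-1}^\top\cdots(V_2^\top u_+)_+\cdots\big)_+ .
$$
Here $W\in\mathbb R^{n\times q}$ is the first layer and $v=(V_2,\dots,V_L)$ collects the deeper layers, with $V_L\in\mathbb R^q$. The data follow the single-index model
$$
Y_k=\varphi_*(\langle X_k,\mu_*\rangle)+\xi_k,\qquad k\in[m].\tag{1.1}
$$
Let $(W_t,v_t)$ be the iterates of full-batch gradient descent on the empirical squared loss. We fix $q$, $L$ and $\phi=m/n$, and let $n\to\infty$.

For smooth activations, Han and Imaizumi [HI25] characterize the law of these iterates. The first layer splits into an effective signal, which is a linear combination of $\mu_*$ and $W_0$, and a Gaussian part. They conjecture that the characterization extends to ReLU, but observe numerically that their derivative-based estimate of the test error fails there.

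The Gaussian part is described only in distribution. Once the data are fixed, however, it is a deterministic function of $W_0$.

**Question.** *How regular is the trained network as a function of its initialization, and how much does it depend on one training sample?*

Three lines of work bear on the Question.

- (T1) (*Linear response.*) If the gradient is Lipschitz, perturbations grow at most exponentially in $t$ [HRS16]. Influence functions and differentiation through training approximate the response by a derivative [KL17, HNM19].
- (T2) (*Non-smooth optimization.*) Gradient descent can be unstable on specially constructed non-smooth convex losses [BFGT20]. The sensitivity of ReLU training to activation boundaries on a fixed finite data set is studied in [LZY26].
- (T3) (*Random threshold networks.*) A random layer of threshold units turns a small distance $\delta$ into one of order $\sqrt\delta$. This underlies the arc-cosine kernel [CS09] and the Hölder regularity of ReLU tangent features [BiM19]. Its iteration gives chaos in binary networks [VS98, KKDH21] and fractal geometry in deep untrained Heaviside networks [DMSV25].

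Each has a limitation in the present setting.

- (L1) The ReLU gradient is discontinuous, so (T1) does not apply.
- (L2) The results in (T2) do not determine the response for typical high-dimensional data.
- (L3) The mechanism of (T3) is the relevant one, but there the couplings have independent entries. Gradient descent reuses $X$ and $X^\top$, and pushes each sample towards or away from the activation boundaries.

### 1.2. The square-root law

Replace $W_0$ by $W_0+\varepsilon B$, and let $\Delta_t$ be the resulting change of $W_t$. Theorem 3.2 shows that, at any depth and any ratio $\phi$,
$$
\Delta_t^\top\Delta_t\approx\varepsilon^{2^{1-t}}\,\hat C_t ,\tag{1.2}
$$
as long as the deeper layers are non-degenerate. The $q\times q$ matrix $\hat C_t$ is of order one. It follows an explicit recursion that uses only the unperturbed run. Thus each iteration halves the number of digits on which two runs agree.

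Let $f_t^{(s)}$ be the network trained from $W_0+s\varepsilon B$. Theorem 3.3 shows that, at a test point $x$,
$$
\varepsilon^{-2^{-t}}\big(f_t^{(s)}(x)-f_t^{(0)}(x)\big)\overset{d}{\approx}\varsigma_t(x)\,\mathsf B(s),\qquad s\in\mathbb R,
$$
where $\mathsf B$ is fractional Brownian motion with Hurst index $2^{-t}$.

### 1.3. A statistical application: Influence of training samples

The law (1.2) also governs the deletion of $k$ samples, with $\varepsilon=k/m$, down to $k=1$. From the second iteration on, differentiation through training captures a vanishing fraction of the effect of deleting one sample (Corollary 4.1).

### 1.4. A further theoretical implication: Separation in $\log\log n$ iterations

The scale $n^{-2^{-t}}$ reaches order one at $t=\log_2\log n$. To get there, the constants in (1.2) must not deteriorate with $t$. Theorem 5.1 establishes this for two-layer networks with sufficiently noisy labels and large fixed $\phi$. With a Lipschitz gradient, the same separation would take at least order $\log n$ iterations.

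### 1.5. Proof techniques

We apply the Gaussian conditioning technique of [Bol14, BM11] to both runs at once. Their joint Gram matrices are asymptotically singular, so the usual state evolution argument does not resolve their difference.

The main observation is that a perturbation of size $\delta$ changes about $m\delta$ activation patterns. The pre-gradients then differ by $\sqrt\delta$ in normalized $\ell_2$ norm, but only by $\delta$ in normalized $\ell_1$ norm. The new Gaussian noise is governed by the first norm. The effect of the Onsager correction on the next set of pattern changes is governed by the second, and is therefore negligible.

For long times, we must exclude that training clears the samples away from the activation boundaries. We show that the Gaussian noise regenerates itself at a scale where uniform convergence forbids this.

### 1.6. Further related literature

State evolution for gradient descent is developed in [CCM21, HI25, DGPZ26], among other works. Strong sensitivity of deep networks to tiny perturbations early in training is documented experimentally in [SD21, KARR25]. Chaos caused by large step sizes is studied in [LM25]. That mechanism is different, since (1.2) holds for every fixed positive step size.

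### 1.7. Organization

Section 2 describes the gradient mappings. Sections 3–5 state the results, and Sections 6–8 prove them.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $s_{\min}$ for the smallest singular value, and $P_{\mathcal U}$, $P_{\mathcal U}^\perp$ for orthogonal projections. For a matrix $M$ with rows $M_1,\dots,M_m$, let $\|M\|_{(p)}=(m^{-1}\sum_k|M_k|^p)^{1/p}$.

## 2. Preliminaries: Gradient mappings and their jumps

**Definition 2.1.** The *pre-gradient maps* are
$$
\mathfrak S(u,y,v)=(\mathfrak h_v(u)-y)\nabla_u\mathfrak h_v(u),\qquad \mathfrak T(u,y,v)=(\mathfrak h_v(u)-y)\nabla_v\mathfrak h_v(u).
$$
They are computed by back-propagation, with a neuron counted as off when its pre-activation is at most zero.

With $H_t=XW_t$ and $S_{t,k}=\mathfrak S(H_{t,k},Y_k,v_t)$, gradient descent reads
$$
W_{t+1}=W_t-\frac{\eta_t}{m}X^\top S_t,\qquad v_{t+1}=v_t-\frac{\eta_t'}{m}\sum_k\mathfrak T(H_{t,k},Y_k,v_t).\tag{2.1}
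$$

A *pattern* assigns on or off to every hidden neuron. With the pattern frozen, each pre-activation is a linear form $\langle p(v),u\rangle$, where $p$ is a polynomial vector. Consider all such $p$ that are not identically zero. Call two of them equivalent if they are parallel for every $v$.

**Definition 2.2.** The weights $v$ are *generic* if all these vectors $p(v)$ are non-zero and inequivalent ones are not parallel. They are *regular* if, in addition, $\mathfrak h_v$ depends on each of its $q$ arguments.

The non-generic weights form a proper algebraic set, and the regular weights form an open set. For generic $v$, the equivalence classes give unit normals $\nu_1(v),\dots,\nu_N(v)$ that are smooth in $v$.

Let $u\in\nu_i^\perp$ lie on no other hyperplane $\nu_j^\perp$. Since $\mathfrak h_v$ is continuous, the jump of $\nabla_u\mathfrak h_v$ at $u$ has the form $\gamma_i(u)\nu_i$. We extend $\gamma_i$ to $\mathbb R^q$ by projecting onto $\nu_i^\perp$, and set it to zero where it is undefined.

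For $L=2$ we write $v=a\in\mathbb R^q$. Then $\nu_j=e_j$ and $\gamma_j=a_j$, and $a$ is regular exactly when all $a_j\ne0$.

**Lemma 2.3.**

1. The pattern is constant along any continuous path $(u,v)$ on which $v$ is generic and every $\langle\nu_i(v),u\rangle$ is non-zero.
2. If $v$ is regular, the normals $\nu_i$ with $\gamma_i\not\equiv0$ span $\mathbb R^q$. Hence so do the values of $\nabla_u\mathfrak h_v$ off the hyperplanes.

*Proof.* (1) Use induction on the layers. If the earlier layers have a constant pattern, each pre-activation in the next layer is either identically zero or never zero on the path.

(2) Let $d$ be orthogonal to these normals. Then $\langle d,\nabla_u\mathfrak h_v\rangle$ has no jumps and vanishes on the negative orthant. So $\mathfrak h_v$ is invariant under translation along $d$. If $d_j\ne0$, such a translation makes $u_j$ as negative as we wish, so $\mathfrak h_v$ does not depend on $u_j$. Regularity forces $d=0$. ∎

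## 3. Main theory: Precise perturbation dynamics

### 3.1. Assumptions and some further notation

**Assumption A.** The following hold for some $K\ge2$.

- (A1) The ratio $\phi=m/n$ is fixed, and $X$ has i.i.d. $\mathcal N(0,1)$ entries.
- (A2) In (1.1), $|\mu_*|=1$ and $\varphi_*$ is a fixed measurable function with $|\varphi_*(z)|\le K(1+|z|)^K$. The errors are independent of $X$ and i.i.d. from a fixed law with all moments. Also $\mathbb P(Y_1\neq0)>0$.
- (A3) The learning rates satisfy $\eta_t\in[1/K,K]$ and $\eta'_t\in[0,K]$.
- (A4) The initialization is deterministic, with $\|W_0\|+|v_0|\le K$ and $s_{\min}(P_{\mu_*}^\perp W_0)\ge1/K$.

We compare (2.1) with a second run $(\tilde W_t,\tilde v_t)$, perturbed in one of two ways.

- (P1) (*Initialization.*) $\tilde W_0=W_0+\varepsilon B$, where $\varepsilon\to0$ and $n\varepsilon\to\infty$. The deterministic matrix $B$ satisfies $\|B\|=1$, $B^\top\mu_*\to0$ and $B^\top W_0\to0$.
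- (P2) (*Deletion.*) The samples in a deterministic set $I$, with $1\le|I|=o(m)$, are omitted from both updates in (2.1). The factor $1/m$ is kept, and $\varepsilon=|I|/m$.

Gaussian or orthogonal $W_0$ and an independent uniformly random direction $B$ are covered by conditioning. Write
$$
\Delta_t=\tilde W_t-W_t,\qquad \delta_t=\varepsilon^{2^{-t}} .
$$
Fix a compact set $\mathcal K$ of regular weights, and let $\Omega_t=\{v_s\in\mathcal K\text{ for all }s\le t\}$. An estimate holds *on* $\Omega_t$ if it holds after multiplication by the indicator of $\Omega_t$.

**Remark 1.** The event $\Omega_t$ is observable. Some such restriction is necessary, because a dead ReLU network does not move. It is typical in the following two cases.

1. Suppose $v_0$ is fixed and regular, and the $\eta_s'$ are small enough in terms of $t$. Then $\mathbb P(\Omega_t)\to1$ with $\mathcal K$ a ball around $v_0$, since the gradients are bounded with high probability.
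2. Suppose $L=2$, $a_0$ is fixed and regular, and the $\eta_s'$ are drawn independently from bounded densities. Then $\mathbb P(\Omega_t)$ is arbitrarily close to one for large $\mathcal K$. Indeed, $\mathbb P(|a_j-\eta'g|\le\lambda|a_j|)\le C\lambda$ uniformly in $a_j\neq0$ and $g$.

### 3.2. The perturbation recursion

**Definition 3.1.** Let $b=m^{-1/4}$, and evaluate $\nu_i,\gamma_i$ at $v_t$. Define
$$
\hat J_{t,i}=\frac1{2bm}\sum_k\big(\mathfrak h_{v_t}(H_{t,k})-Y_k\big)^2\gamma_i(H_{t,k})^2\,\mathbf 1\{|\langle\nu_i,H_{t,k}\rangle|\le b\},
$$
$$
\hat C_{t+1}=\sqrt{\frac2\pi}\,\frac{\eta_t^2}{\phi}\sum_{i=1}^N\hat J_{t,i}\,\big(\nu_i^\top\hat C_t\nu_i\big)^{1/2}\,\nu_i\nu_i^\top .\tag{3.1}
$$
Under (P1), start from $\hat C_0=B^\top B$. Under (P2), put $\hat C_0=0$ and start (3.1) from
$$
\hat C_1=\frac{\eta_0^2}{\phi|I|}\sum_{k\in I}S_{0,k}S_{0,k}^\top .
$$

The statistic $\hat J_{t,i}$ is the density of samples at the $i$-th boundary, weighted by the squared jump of the pre-gradient. Computing it requires neither $\varphi_*$ nor $\mu_*$.

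### 3.3. Characterization of the perturbation

**Theorem 3.2.** Suppose Assumption A and either (P1) or (P2) hold. Fix $t\geq1$. On $\Omega_t$,
$$
\Delta_t^\top\Delta_t=\delta_t^2\big(\hat C_t+o_{\mathbf P}(1)\big),\qquad \|W_t^\top\Delta_t\|+|\mu_*^\top\Delta_t|+|\tilde v_t-v_t|=o_{\mathbf P}(\delta_t).
$$
Moreover, $\operatorname{tr}\hat C_t=O_{\mathbf P}(1)$. We also have $1/\operatorname{tr}\hat C_t=O_{\mathbf P}(1)$ under (P1), and under (P2) on any event where $\operatorname{tr}\hat C_1$ is bounded below.

To leading order, the perturbation is thus confined to the first layer, and is orthogonal to both the signal and the current weights.

For a test point $x\sim\mathcal N(0,I_n)$, let
$$
\varsigma_t(x)^2=\nabla_u\mathfrak h_{v_t}(W_t^\top x)^\top\,\hat C_t\,\nabla_u\mathfrak h_{v_t}(W_t^\top x).
$$
Let $\mathsf B$ be an independent centered Gaussian process with $\mathsf B(0)=0$ and $\mathbb E(\mathsf B(s)-\mathsf B(s'))^2=|s-s'|^{2^{1-t}}$.

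**Theorem 3.3.** Suppose Assumption A and (P1) hold. Fix $t\ge1$ and $s_1,\dots,s_r\in\mathbb R$. Conditionally on the data, consider the laws of
$$
\Big(W_t^\top x,\ \big\{\delta_t^{-1}\big(f_t^{(s_l)}(x)-f_t^{(0)}(x)\big)\big\}_{l\le r}\Big)
\quad\text{and}\quad
\Big(W_t^\top x,\ \{\varsigma_t(x)\mathsf B(s_l)\}_{l\le r}\Big).
$$
On $\Omega_t$, their bounded-Lipschitz distance tends to zero in probability. Both $\mathbb E_x\varsigma_t(x)^2$ and its inverse are $O_{\mathbf P}(1)$.

## 4. Influence of training samples

Let $\dot W_t$ be the derivative of $W_t$ with respect to the weight of sample 1 in the loss, with all patterns frozen. This is what automatic differentiation through (2.1) returns.

**Corollary 4.1.** Suppose Assumption A and (P2) hold, and fix $t\ge1$. On $\Omega_t$,
$$
\mathbb E_x\big(f_{\tilde W_t,\tilde v_t}(x)-f_{W_t,v_t}(x)\big)^2=\Big(\frac{|I|}m\Big)^{2^{1-t}}\big(\mathbb E_x\varsigma_t(x)^2+o_{\mathbf P}(1)\big).
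$$
If $I=\{1\}$ and $|S_{0,1}|$ is bounded below, then $\|\Delta_t\|$ has exact order $n^{-2^{-t}}$ in probability. In contrast, $\|\dot W_t\|=O_{\mathbf P}(n^{-1/2+\alpha})$ for every $\alpha>0$.

## 5. A further implication: Separation in $\log\log n$ iterations

Let $L=2$ and $\xi_k\sim\mathcal N(0,\theta^2)$. Let $\tau$ be the first time at which $\|\tilde W_t\|>K$ or some $|\tilde a_{t,j}|\notin[1/K,K]$.

**Theorem 5.1.** Suppose Assumption A holds, and fix $\alpha\in(0,1/2)$. Consider either (P1) with $\varepsilon\ge n^{\alpha-1}$, or (P2) with $I=\{1\}$ on the event $\alpha\le|S_{0,1}|\le1/\alpha$. There is $C_0=C_0(K,q)$ such that, if
$$
\phi\ge C_0\qquad\text{and}\qquad\theta^2\ge C_0\log\phi,
$$
the following hold outside an event of probability $o(1)$. The constants $c_*,C_*>0$ do not depend on $n$ or $t$.

1. For all $1\le t\le\min(\tau,\log n)$, we have $\|\Delta_t\|\ge c_*\,\varepsilon^{2^{-t}}$.
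2. Suppose the output layer is frozen with $a_j\ge1/K$ and $|a|\le1$. Suppose also that $\eta_t\le1/2$ and $\theta^2\le\phi/\log\phi$. Then the bound in (1) holds for all $1\le t\le\log n$.
3. If in addition $q=1$, then for all $1\le t\le\log n$,
$$
c_*\,\varepsilon^{2^{-t}}\le\|\Delta_t\|\le C_*\,\varepsilon^{2^{-t}} .
$$

In case (2), deleting one sample moves the weights by at least $c_*/e$ at time $\lceil\log_2\log m\rceil$. In case (3), the first time this distance is reached is $\log_2\log n+O(1)$.

**Remark 2.** The noise condition is needed only for uniformity in time, and we do not know whether it can be removed. Unlike the results of [HI25], all results here require Gaussian features.

## 6. Proof preliminaries

### 6.1. Gaussian conditioning

A *query* is a product $Xw$ or $X^\top u$, where the vector is a function of $\xi$ and of earlier answers. The first query is always $X\mu_*$, which reveals $Y$. After some queries, let $\mathcal F$ be the information revealed, including $\xi$. Let $\mathcal V\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be the spans of the queried vectors.

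**Lemma 6.1** ([Bol14, BM11]). On an enlarged probability space,
$$
X=\bar X+P_{\mathcal U}^\perp GP_{\mathcal V}^\perp,\qquad \bar X=XP_{\mathcal V}+P_{\mathcal U}XP_{\mathcal V}^\perp=P_{\mathcal U}X+P_{\mathcal U}^\perp XP_{\mathcal V}.
$$
Here $\bar X$ is $\mathcal F$-measurable, and $G$ is a standard Gaussian matrix independent of $\mathcal F$.

This follows by induction on the queries, because orthogonal components of a Gaussian matrix are independent. It requires no non-degeneracy.

Put $\pi_k=(P_{\mathcal U}^\perp)_{kk}$ and $d=\dim\mathcal U$. Since $\sum_k(1-\pi_k)=d$, at most $2d$ rows have $\pi_k<1/2$. The next lemma, a form of Gebelein's inequality, controls the dependence between rows.

**Lemma 6.2.** Condition on $\mathcal F$, and let $F_k$ be a square-integrable function of the $k$-th row of $P_{\mathcal U}^\perp G$. Then
$$
\operatorname{Var}\sum_kF_k\le4(1+d)\sum_k\operatorname{Var}F_k .
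$$
For any fixed subspace $\mathcal U'\subset\mathbb R^m$,
$$
\mathbb E|P_{\mathcal U'}(F-\mathbb EF)|^2\le4(1+d)\dim\mathcal U'\cdot\max_k\operatorname{Var}F_k .
$$

*Proof.* On the rows with $\pi_k\ge1/2$, the correlation matrix $Q$ of $P_{\mathcal U}^\perp$ has operator norm at most 2. By Schur's product theorem, so do its Hadamard powers. Expand each $F_k$ in Hermite polynomials of its standardized row, with coefficient vector $F_k^{(j)}$ in degree $j$. The sum over these rows has variance
$$
\sum_{j\ge1}\sum_{k,l}Q_{kl}^j\langle F_k^{(j)},F_l^{(j)}\rangle\le2\sum_k\operatorname{Var}F_k .
$$
For the at most $2d$ remaining rows, use Cauchy–Schwarz. The second claim follows by applying the first to $\langle u,F\rangle$, for $u$ in an orthonormal basis of $\mathcal U'$. ∎

### 6.2. Estimates for one sample

Let $Z$ be standard Gaussian in $\mathbb R^{2q}$, and let $\ell$ be affine with $\operatorname{Var}\ell(Z)=s^2>0$. For $\lambda>0$ and $p,R\ge0$,
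$$
\mathbb E\Big[(1+|Z|)^p\,\mathbf 1\{|\ell(Z)|\le\lambda(1+|Z|),\ |Z|\ge R\}\Big]\le C_{p,q}\,e^{-R^2/4}\,\lambda/s .\tag{6.1}
$$
Indeed, on the shell $j\le|Z|\le j+1$ the event lies in a slab of width $2\lambda(j+2)/s$, and the density is at most $e^{-j^2/2}$. Summing over the shells gives (6.1).

For a non-degenerate Gaussian vector $h\in\mathbb R^q$ with density $p_h$, define
$$
J_i(h,y,v)=\int_{\nu_i^\perp}(\mathfrak h_v(u)-y)^2\gamma_i(u)^2p_h(u)\,du .
$$
This depends on $h$ only through its mean and covariance. By Lemma 2.3(1) and dominated convergence, it is continuous in these parameters, in $y$, and in generic $v$.

**Lemma 6.3.** Let $(h,\tilde h)$ be jointly Gaussian and $D=\tilde h-h$. Suppose that, for a constant $\Lambda$,
$$
\Lambda^{-1}I\preceq\operatorname{Cov}h\preceq\Lambda I,\qquad \operatorname{Cov}D\preceq\Lambda\delta^2I,\qquad v\in\mathcal K,\qquad|\tilde v-v|\le\delta,
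$$
where $\delta$ is small. Put $\omega=1+|\mathbb Eh|+|\mathbb E\tilde h|+|y|$. For $\mathfrak F\in\{\mathfrak S,\mathfrak T\}$, let $[\mathfrak F]=\mathfrak F(\tilde h,y,\tilde v)-\mathfrak F(h,y,v)$.

1. For $p\ge1$, we have $\mathbb E|[\mathfrak F]|^p\le C\omega^{2p+1}(|\mathbb ED|+\delta)$.
2. Let $\delta\to0$ with $\omega$ bounded. If $\mathbb ED$, $\operatorname{Cov}(h,D)$ and $\tilde v-v$ are $o(\delta)$, then
$$
\mathbb E\,[\mathfrak S][\mathfrak S]^\top=\sqrt{\frac2\pi}\sum_iJ_i(h,y,v)\big(\nu_i^\top\operatorname{Cov}(D)\,\nu_i\big)^{1/2}\nu_i\nu_i^\top+o(\delta).
$$
3. If $\omega$ is bounded, then $\operatorname{Cov}\mathfrak S(h,y,v)\succeq cI$. If also $|y|$ is bounded below, then $\sum_iJ_i(h,y,v)\nu_i\nu_i^\top\succeq cI$.

*Proof.* (1) Write $(h,\tilde h)$ as an affine function of $Z$. We always have $|[\mathfrak F]|\le C\omega^2(1+|Z|)^2$. If the two patterns agree, this bound gains a factor $|D|+\delta$.

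If they differ, apply Lemma 2.3(1) to the segment from $(h,v)$ to $(\tilde h,\tilde v)$. It gives, for some $i$,
$$
|\langle\nu_i,h\rangle|\le C\omega(|\mathbb ED|+\delta)(1+|Z|).\tag{6.2}
$$
Now use (6.1).

(2) Regression on $h$ gives $D=\delta g+o(\delta)(1+|h|)$. Here $g$ is centered Gaussian, independent of $h$, with covariance $\delta^{-2}\operatorname{Cov}D+o(1)$.

The event that the patterns agree contributes $O(\delta^2)$. The part of (6.2) with $|Z|\ge R$ contributes $O(\delta e^{-R^2/4})$. The part with $|Z|<R$ and $h$ within distance $\beta$ of a second hyperplane contributes $O_R(\beta\delta)$, because the normals are not parallel.

On the remaining part, write $h=u+z\nu_i$ with $u\in\nu_i^\perp$. The pattern can change only when $z$ and
$$
\langle\nu_i(\tilde v),\tilde h\rangle=z+\delta\langle\nu_i,g\rangle+o(\delta)
$$
have opposite signs. This occurs on a set of $z$ of length $\delta|\langle\nu_i,g\rangle|+o(\delta)$. On that set,
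$$
[\mathfrak S]=\pm(\mathfrak h_v(u)-y)\gamma_i(u)\nu_i+o(1).
$$
Integrate over $z$, $u$ and $g$. Then let $\beta\to0$ and $R\to\infty$.

(3) Let $d$ be a unit vector. The function $\langle d,\mathfrak S\rangle$ is non-constant on any linear region where $\langle d,\nabla_u\mathfrak h_v\rangle\neq0$. Such a region exists by Lemma 2.3(2), so the variance is positive.

On each piece of $\nu_i^\perp$, the function $\mathfrak h_v$ is linear. For $y\ne0$ it therefore differs from $y$ almost everywhere, and $J_i>0$ whenever $\gamma_i\not\equiv0$. These normals span $\mathbb R^q$. Continuity and compactness make both bounds uniform. ∎

## 7. Proofs for Sections 3 and 4

### 7.1. Proof of Theorem 3.2

In this section $O$ and $o$ are in probability, on $\Omega_t$. Conditional estimates are applied after restricting to events, measurable for the conditioning, on which the $O(1)$ quantities are bounded by constants.

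Since $\|X\|_{\rm op}=O(\sqrt m)$, induction in (2.1) shows that the weights of both runs are $O(1)$. So are the $(2)$-norms of $H_t,\tilde H_t,S_t,\tilde S_t$. Under (P2), the rows of $\tilde S_t$ in $I$ are set to zero. Under (P1), let $I=\emptyset$.

At each time $t$, make the queries in the order
$$
X\tilde W_t,\quad XW_t,\quad X^\top\tilde S_t,\quad X^\top S_t .\tag{7.1}
$$
Let $\mathcal F_t,\mathcal U_t,\mathcal V_t,\bar X_t$ be the objects of Lemma 6.1 just before these queries. We prove the following by induction on $t$.

- (a) $\Delta_t^\top\Delta_t=\delta_t^2(\hat C_t+o(1))$ and $\hat C_t=O(1)$.
- (b) $\|P_{\mathcal V_t}\Delta_t\|+\|W_t^\top\Delta_t\|+|\tilde v_t-v_t|+\|\bar X_t\Delta_t\|_{(1)}=o(\delta_t)$.
- (c) $1/s_{\min}(P_{\mathcal V_s}^\perp W_s)=O(1)$ for $s\le t$.
- (d) $\sqrt m/s_{\min}(P_{\mathcal U_s}^\perp S_s)=O(1)$ and $\|\tilde S_s-S_s\|_{(2)}=o(1)$ for $s<t$.

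At $t=0$ we have $\mathcal V_0=\mathbb R\mu_*$ and $\mathcal U_0=0$, so these follow from the assumptions. Suppose they hold at time $t$. Put $R=\tilde S_t-S_t$, $\delta=\delta_t$ and $\delta'=\delta_{t+1}=\sqrt\delta$.

**(Step 1).** We show that $\|H_t\|_{(p)}+\|\tilde H_t\|_{(p)}=O(1)$ for every $p$.

By (c) and (d), the Gram matrices of $(\mu_*,W_0,\dots,W_{t-1})$ and $m^{-1/2}(S_0,\dots,S_{t-1})$ are $O(1)$ and have $O(1)$ inverses. Apply Lemma 6.1 to the queries of the first run alone. It writes $H_t$ as a linear combination, with $O(1)$ coefficients, of $X\mu_*$ and the earlier $H_s,S_s$, plus a conditionally Gaussian matrix whose entries have variance $O(1)$.

Since $|S_{s,k}|\le O(1)(|H_{s,k}|+|Y_k|)$, the claim for $H_t$ follows by induction. The Gram matrices of the second run differ by $o(1)$, so the same argument applies to $\tilde H_t$.

Return to the joint queries. Given $\mathcal F_t$, the row $(H_{t,k},\tilde H_{t,k})$ is Gaussian with covariance
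$$
\pi_k\,[W_t,\tilde W_t]^\top P_{\mathcal V_t}^\perp[W_t,\tilde W_t].
$$
Let $\omega_k$ be its weight in Lemma 6.3, and let $\bar D_k=(\bar X_t\Delta_t)_k$. Subtracting the Gaussian parts from $H_t$ and $\tilde H_t$ gives
$$
\|\omega\|_{(p)}=O(1)\ \text{ for all }p,\qquad\text{and also}\qquad\|\bar D\|_{(2)}=O(\delta).\tag{7.2}
$$

**(Step 2).** We prove the first part of (d) for $s=t$.

Let $\bar S=\mathbb E[S_t\mid\mathcal F_t]$, and let $\mathcal U'$ be spanned by $\mathcal U_t$ and the columns of $\bar S$. By Lemma 6.2 and (7.2),
$$
S_t^\top P_{\mathcal U_t}^\perp S_t\succeq(S_t-\bar S)^\top P_{\mathcal U'}^\perp(S_t-\bar S)=\sum_k\operatorname{Cov}(S_{t,k}\mid\mathcal F_t)+o(m).
$$
At least half of the rows have $\pi_k\ge1/2$ and $\omega_k=O(1)$. Lemma 6.3(3) gives the claim.

**(Step 3).** We prove that $\hat C_{t+1}=O(1)$ and
$$
\frac{\eta_t^2}{\phi}\cdot\frac{R^\top R}{m}=\delta\big(\hat C_{t+1}+o(1)\big),\qquad \|R\|_{(1)}+\|P_{\mathcal U_t}R\|_{(2)}+|\tilde v_{t+1}-v_{t+1}|=o(\delta').\tag{7.3}
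$$

Under (P2) at $t=0$, the matrix $-R$ consists of the rows of $S_0$ in $I$. These rows are i.i.d. with bounded moments, and $\mathcal U_0=0$. So (7.3) follows from the definition of $\hat C_1$.

In all other cases, call a row exceptional if $k\in I$ or $\pi_k<1/2$. At $t=0$ there are none. At $t\ge1$ they form a fraction $O(\varepsilon)$ of the rows. By Step 1 and Hölder's inequality, they contribute $O(\varepsilon^{3/4})=o(\delta)$ to $\|R\|_{(1)}$, to $\|R\|_{(2)}^2$ and to $\tilde v_{t+1}-v_{t+1}$. We omit them below.

By (a)–(c), Lemma 6.3(1) applies to the other rows. Together with (7.2), it gives
$$
\frac1m\sum_k\mathbb E\big[|R_k|^p\mid\mathcal F_t\big]=O(\delta),\qquad p\geq1,\tag{7.4}
$$
and the same bound for the differences of $\mathfrak T$. Hence $\|R\|_{(1)}$ and $|\tilde v_{t+1}-v_{t+1}|$ are $O(\delta)$. By Hölder's inequality, any $\beta m$ rows contribute only $O(\beta^{1/4}\delta)$ to (7.4).

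By (b), all but $o(m)$ rows have $\bar D_k=o(\delta)$ and $\pi_k=1-o(1)$. The cross-covariance $\pi_kW_t^\top P_{\mathcal V_t}^\perp\Delta_t$ is $o(\delta)$, and $\Delta_t^\top P_{\mathcal V_t}^\perp\Delta_t=\delta^2(\hat C_t+o(1))$. Thus Lemma 6.3(2) applies to all rows except an arbitrarily small fraction. With $\bar J_i=m^{-1}\sum_kJ_i(H_{t,k},Y_k,v_t)$, computed from the conditional laws, we obtain
$$
\frac{\mathbb E[R^\top R\mid\mathcal F_t]}{m\delta}=\sqrt{\frac2\pi}\sum_i\bar J_i\,(\nu_i^\top\hat C_t\nu_i)^{1/2}\nu_i\nu_i^\top+o(1).
$$
By Lemma 6.2 and (7.4) with $p=4$, the entries of $R^\top R/(m\delta)$ have conditional variance $O(1/(m\delta))=o(1)$.

We next compare $\bar J_i$ with $\hat J_{t,i}$. For $\pi_k\ge1/2$, the $k$-th term in the average defining $\hat J_{t,i}$ has conditional mean $O(\omega_k^2)$ and variance $O(\omega_k^4/b)$, by (6.1). For bounded $\omega_k$, Fubini's theorem shows that this mean is $J_i(H_{t,k},Y_k,v_t)+o(1)$. The $O(1)$ rows with $\pi_k<1/2$ are negligible by Step 1. Lemma 6.2 now gives
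$$
\hat J_{t,i}=\bar J_i+o(1)=O(1).\tag{7.5}
$$
This proves the first part of (7.3), and with it the second part of (d).

It remains to bound $P_{\mathcal U_t}R$, which vanishes at $t=0$. Let $t\ge1$ and $\bar R=\mathbb E[R\mid\mathcal F_t]$. We have both $|\bar R_k|\le C\omega_k$ and $|\bar R_k|\le C\omega_k^3(|\bar D_k|+\delta)$. Hence
$$
\|\bar R\|_{(2)}^2\le\frac Cm\sum_k\omega_k^5(|\bar D_k|+\delta)^{3/2}=O(\delta^{3/2})=o(\delta).
$$
Lemma 6.2 gives $\|P_{\mathcal U_t}(R-\bar R)\|_{(2)}^2=O(\max_k\omega_k^2/m)$. This is $o(\delta)$ by (7.2), because $\delta\ge m^{-1/2}$. So (7.3) holds.

**(Step 4).** We prove (a)–(c) at time $t+1$.

Apply Lemma 6.1 after the first two queries in (7.1). It gives
$$
X^\top=\bar X^\top+\Gamma,\qquad \Gamma=P_{\mathcal V_{t+1}}^\perp G^\top P_{\mathcal U_t}^\perp .
$$
For vectors $u,u',z$ known at this point, a variance computation gives
$$
\langle\Gamma u,\Gamma u'\rangle=n\langle u,P_{\mathcal U_t}^\perp u'\rangle+O(\sqrt n\,|u||u'|),\qquad\langle z,\Gamma u\rangle=O(|z||u|).\tag{7.6}
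$$

By (7.3), $\|R\|_{(4/3)}\le\|R\|_{(1)}^{1/2}\|R\|_{(2)}^{1/2}=o(\delta')$. Hölder's inequality and the bound on $P_{\mathcal U_t}R$ therefore give
$$
m^{-1}g^\top P_{\mathcal U_t}^\perp R=o(\delta')\qquad\text{whenever }\|g\|_{(4)}=O(1).\tag{7.7}
$$
No independence between $g$ and $R$ is needed here.

Choose an orthonormal basis of $\mathcal V_{t+1}$ by Gram–Schmidt in the order of the queries. For each basis vector $e$, apply Lemma 6.1 at the moment it was queried. This gives $P_{\mathcal U_t}^\perp Xe=P_{\mathcal U_t}^\perp g$ for some $g\sim\mathcal N(0,I_m)$. By (7.3) and (7.7),
$$
m^{-1}\bar X^\top R=m^{-1}X^\top P_{\mathcal U_t}R+m^{-1}P_{\mathcal V_{t+1}}X^\top P_{\mathcal U_t}^\perp R=o(\delta').
$$
Since $\Delta_t=o(\delta')$, it follows that
$$
\Delta_{t+1}=-\frac{\eta_t}m\Gamma R+o(\delta').\tag{7.8}
$$
Together with (7.3) and (7.6), this gives (a). It also gives $P_{\mathcal V_{t+1}}\Delta_{t+1}=o(\delta')$.

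Similarly, $W_{t+1}=M-\frac{\eta_t}m\Gamma S_t$, where $M$ is known and $O(1)$. By (7.6),
$$
W_{t+1}^\top P_{\mathcal V_{t+1}}^\perp W_{t+1}\succeq\frac{\eta_t^2}{\phi m}S_t^\top P_{\mathcal U_t}^\perp S_t-o(1),\qquad W_{t+1}^\top\Delta_{t+1}=\frac{\eta_t^2}{\phi m}S_t^\top P_{\mathcal U_t}^\perp R+o(\delta').
$$
The first relation and Step 2 give (c). The second is $o(\delta')$ by (7.7) and Step 1.

Finally, by (7.8),
$$
\bar X_{t+1}\Delta_{t+1}=-\frac{\eta_t}mP_{\mathcal U_{t+1}}X\Gamma R+o(\sqrt m\,\delta')
$$
in Frobenius norm. The space $\mathcal U_{t+1}$ is already known. For $u$ in an orthonormal basis of it, (7.6) gives $u^\top X\Gamma R=n\,u^\top P_{\mathcal U_t}^\perp R+O(\sqrt m\|R\|)$. The columns of $P_{\mathcal U_t}^\perp R$ lie in $\mathcal U_{t+1}$, so
$$
\big\|\bar X_{t+1}\Delta_{t+1}+\eta_t\phi^{-1}R\big\|_{(2)}=o(\delta').
$$
Thus the Onsager correction is $-\eta_t\phi^{-1}R$ to leading order. Its $(1)$-norm is $o(\delta')$ by (7.3). This completes (b) and the induction.

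**(Step 5).** We bound $\hat C_t$ from below.

By (A2) and (7.2), a positive fraction of the rows have $|Y_k|$ bounded below and $\omega_k=O(1)$. Let $\lambda$ be the smallest eigenvalue of $\sum_i\hat J_{t,i}\nu_i\nu_i^\top$. Lemma 6.3(3) and (7.5) give $1/\lambda=O(1)$.

For a unit vector $\nu$ and a non-zero $C\succeq0$, we have $(\nu^\top C\nu)^{1/2}\ge\nu^\top C\nu/(\operatorname{tr}C)^{1/2}$. So (3.1) yields
$$
\operatorname{tr}\hat C_{t+1}\ge c\lambda\,(\operatorname{tr}\hat C_t)^{1/2}.
$$
Iterating finishes the proof. ∎

### 7.2. Proof of Theorem 3.3

Let $\Delta(s)$ be the change of $W_t$ for the initialization $W_0+s\varepsilon B$. By Theorem 3.2, the deeper layers of this run stay in a compact neighborhood of $\mathcal K$ consisting of regular weights. We may therefore use it as the base run in that theorem. For $s'\neq s$, this gives
$$
(\Delta(s')-\Delta(s))^\top(\Delta(s')-\Delta(s))=\delta_t^2\,|s-s'|^{2^{1-t}}\big(\hat C_t^{(s)}+o(1)\big),\tag{7.9}
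$$
where $\hat C_t^{(s)}$ is computed from run $s$. Applying (7.9) to the pair $\{0,s\}$ in both orders shows that $\hat C_t^{(s)}=\hat C_t+o(1)$.

Condition on the data. The vectors $W_t^\top x$ and $\delta_t^{-1}\Delta(s_l)^\top x$ are jointly Gaussian. The first is non-degenerate by (c), and its covariance with the others is $o(1)$ by (b).

By Lemma 2.3(1), all the networks have the same pattern at $x$ with probability $1-o(1)$. On that event, with $g=\nabla_u\mathfrak h_{v_t}(W_t^\top x)$,
$$
f_t^{(s)}(x)-f_t^{(0)}(x)=\langle\Delta(s)g,x\rangle+o(\delta_t).\tag{7.10}
$$
Given $W_t^\top x$, the main term is Gaussian with mean $o(\delta_t)$. By (7.9), its increments have variance $\delta_t^2(\varsigma_t(x)^2|s-s'|^{2^{1-t}}+o(1))$. This proves the convergence.

By Lemma 2.3(2), (c) and compactness, $\mathbb E_xgg^\top$ and its inverse are $O(1)$. Hence $\mathbb E_x\varsigma_t^2$ is comparable to $\operatorname{tr}\hat C_t$. ∎

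### 7.3. Proof of Corollary 4.1

The expansion (7.10) also holds under (P2). The difference of the two networks is at most $O(1)(|\Delta_t^\top x|+|\tilde v_t-v_t||W_t^\top x|)$. Its fourth moment is therefore $O(\delta_t^4)$, and we may take second moments in (7.10). The order of $\|\Delta_t\|$ is part of Theorem 3.2.

Let $d_t=\|\dot W_t\|+|\dot v_t|$ and $\omega=1+|H_{t,1}|+|Y_1|$. Differentiating (2.1) with frozen patterns gives
$$
d_{t+1}\le O(1)\big(d_t+\omega m^{-1/2}+\omega^2m^{-1}\big).
$$
By Step 1 of Section 7.1, $\omega=O(m^\alpha)$ for every $\alpha>0$. ∎

## 8. Proofs for Section 5

We make $O(\log n)$ queries in total. The symbol $\mathsf L$ denotes a power of $\log n$ that may change from line to line. A statement is *likely* if it fails with probability $O(\log^{-2}n)$, which permits a union bound over $t\le\log n$.

Consider a sum $A$ as in Lemma 6.2, with terms in $[0,\mathsf L]$ and conditional mean $\bar A$. Its variance is at most $\mathsf L\bar A$. By Chebyshev's inequality, it is likely that
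$$
|A-\bar A|\le\bar A/2+\mathsf L .\tag{8.1}
$$

Fix a neuron $j$, and let $\tilde w_t$ be the $j$-th column of $\tilde W_t$. Define
$$
\mathcal A(\sigma,R)=\big\{(h,y):\ 0<h_j\le\sigma,\ \max_i|h_i|\le R,\ \theta\le|y|\le3\theta\big\},
$$
$$
\Psi_t(\sigma,R,\kappa)=\frac1m\sum_k\Big(\mathbf 1\{(\tilde H_{t,k},Y_k)\in\mathcal A(\sigma,R)\}-\kappa\,e^{-|\tilde H_{t,kj}|/\sigma}\Big).
$$
The radius $R$ will depend only on $(K,q)$, so we may assume $\theta\ge2qKR$.

### 8.1. Samples near a boundary produce new noise

**Lemma 8.1.** Let $1/K\le|a_i|\le K$ for all $i$, and let $\kappa>0$. There is $c_\kappa>0$, depending only on $(\kappa,K)$, such that for every $y$ and every Gaussian vector $h$ with $\operatorname{Var}h_j\ge\sigma^2/4$,
$$
\operatorname{Var}\mathfrak S_j(h,y,a)\ge c_\kappa\theta^2\Big(\mathbb P\big((h,y)\in\mathcal A(\sigma,R)\big)-\kappa\,\mathbb Ee^{-|h_j|/\sigma}\Big).
$$

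*Proof.* Split $h$ into two independent Gaussian vectors, one of which has variance $\sigma^2/4$ in coordinate $j$. Condition on the other. By the law of total variance, it suffices to treat the case $\operatorname{Var}h_j=\sigma^2/4$.

Put $z=\mathbb Eh_j/\sigma$. If $z$ exceeds a large constant $z_\kappa$, then by Jensen's inequality
$$
\mathbb P(\mathcal A)\le e^{-2(z-1)^2}\le\kappa e^{-z-1}\le\kappa\,\mathbb Ee^{-|h_j|/\sigma},
$$
and there is nothing to prove.

Otherwise $\mathbb P(h_j\le0)$ is bounded below in terms of $\kappa$. We have $\mathfrak S_j=0$ when $h_j\le0$, and $|\mathfrak S_j|\ge\theta/(2K)$ on $\mathcal A$. Comparing two independent copies gives
$$
\operatorname{Var}\mathfrak S_j\ge\mathbb P(h_j\le0)\,\mathbb P(\mathcal A)\,\theta^2/(4K^2).\qquad∎
$$

**Lemma 8.2.** Consider any order of queries in which no product with $X^\top$ is taken between $X\tilde W_t$ and $X^\top\tilde S_t$. Let $\mathcal V$ be the queried subspace of $\mathbb R^n$ just before $X\tilde W_t$. Let $\mathcal V'$ have dimension $O(\log n)$ and be known before $X^\top\tilde S_t$.

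Fix $\beta,\kappa>0$ and a deterministic $\sigma\in[n^{\alpha/2-1},1]$. The following implication is likely:
$$
t<\tau,\quad\operatorname{dist}(\tilde w_t,\mathcal V)\ge\sigma,\quad\Psi_t(\sigma,R,\kappa)\ge\beta\sigma
\quad\Longrightarrow\quad
\operatorname{dist}(\tilde w_{t+1},\mathcal V')^2\ge c\,\beta\theta^2\sigma/\phi .
$$
Here $c$ depends only on $(\kappa,K)$.

*Proof.* Condition just before the query $X\tilde W_t$. Write $m\Psi_t=A-\kappa E$, and let $\bar A,\bar E$ be the conditional means of the two sums. By (8.1),
$$
\bar A-\frac\kappa3\bar E\ge\frac23(A-\kappa E)-\mathsf L\ge\frac12\beta\sigma m .
$$

Let $\mathcal I$ be the set of undeleted rows for which $\pi_k\ge1/2$, and for which $Y_k$ and the conditional mean of $\tilde H_{t,k}$ have norm at most $\log n$. The other rows contribute $O(\log n)$ to $\bar A$. Let $F$ be the $j$-th column of $\tilde S_t$. Lemma 8.1, with $\kappa/3$, gives
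$$
\sum_{k\in\mathcal I}\operatorname{Var}F_k\ge c\beta\theta^2\sigma m .
$$

Restrict all vectors to the coordinates in $\mathcal I$, and let $\mathcal U'$ be spanned by the restrictions of $\mathcal U$ and $\mathbb EF$. Then
$$
\operatorname{dist}(F,\mathcal U)^2\ge\sum_{k\in\mathcal I}(F_k-\mathbb EF_k)^2-\big|P_{\mathcal U'}(F-\mathbb EF)_{\mathcal I}\big|^2 .
$$
For $k\in\mathcal I$, Gaussian tails allow us to truncate $(F_k-\mathbb EF_k)^2$ at $\mathsf L$, with errors $O(n^{-10})$ in probability and in mean. So (8.1) applies to the first term. By Lemma 6.2 and Markov's inequality, the second term is likely at most $\mathsf L$. Hence $\operatorname{dist}(F,\mathcal U)^2\ge c\beta\theta^2\sigma m$.

Now condition just before $X^\top\tilde S_t$. By Lemma 6.1, $\tilde w_{t+1}$ is a known vector plus a Gaussian vector that is isotropic on the unqueried subspace. Project away the known vector, the queried subspace and $\mathcal V'$. What remains has squared norm $(\eta_t/m)^2\operatorname{dist}(F,\mathcal U)^2\chi^2_{n-O(\log n)}$. It is therefore likely that
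$$
\operatorname{dist}(\tilde w_{t+1},\mathcal V')^2\ge\frac{\eta_t^2n}{2m^2}\operatorname{dist}(F,\mathcal U)^2 .\tag{8.2}
$$
The claim follows. ∎

### 8.2. Proof of Theorem 5.1

**(Step 1).** We show that no bounded weight matrix clears the boundary at the scale $\sigma_*=C_1\phi^{-1}\log\phi$. In Steps 1 and 2, constants depend only on $(K,q)$.

We use the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1]. For a class of sets with VC dimension at most $Cn\le m$, with probability $1-o(1)$ every set in the class has empirical measure $\mathbb P_m$ satisfying
$$
\tfrac12\mathbb P-\zeta\le\mathbb P_m\le2\mathbb P+\zeta,\qquad\zeta=C'\phi^{-1}\log\phi .\tag{8.3}
$$
This applies to intersections of $2q+2$ half-spaces in $x$, with or without a fixed condition on $y$.

Let $\|W\|\le K$ have $j$-th column $w\neq0$. Put $h=W^\top x$ and $p=\min(1,\sigma_*/|w|)$. Condition on any value $h_j\in(0,\min(\sigma_*,|w|)]$. Then all $h_i$ and $\langle\mu_*,x\rangle$ have mean and standard deviation at most $K$ in absolute value. With probability at least $1/2$, they are all bounded by some $R_0=R_0(K,q)$. In that case $|\varphi_*|\le\theta/2$ if $C_0$ is large. Thus
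$$
\mathbb P\big(\mathcal A(\sigma_*,R_0)\big)\ge cp,\qquad\mathbb Ee^{-|h_j|/\sigma_*}\le Cp .
$$

The function $e^{-|h_j|/\sigma_*}$ is a mixture of indicators of slabs, so (8.3) applies to it too. Choose $\kappa$ small, then $C_1$ large, and then $C_0$ so large that $\sigma_*\le1/K$. Since $p\ge\sigma_*/K$, we obtain some $\beta>0$ such that
$$
\Psi_t(\sigma_*,R_0,\kappa)\ge\beta\sigma_*\qquad\text{whenever }t<\tau\text{ and }\tilde w_t\ne0 .\tag{8.4}
$$

**(Step 2).** With the order (7.1), we show that
$$
\operatorname{dist}(\tilde w_t,\mathcal V_t)\ge\sigma_*\qquad\text{for all }t\le\min(\tau,\log n).\tag{8.5}
$$
At $t=0$ this follows from (A4). If it holds at some $t<\tau$, then (8.4) and Lemma 8.2 give
$$
\operatorname{dist}(\tilde w_{t+1},\mathcal V_{t+1})^2\ge c\theta^2\sigma_*/\phi\ge\sigma_*^2 .
$$
The last inequality is where $\theta^2\ge C_0\log\phi$ is used.

**(Step 3).** We extend (8.4) to small scales. In Steps 3, 4 and 6, constants may also depend on $\phi,\theta,\alpha$, but not on $n$ or $t$.

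Let $t<\tau$, fix a deterministic $\sigma\in[n^{\alpha/2-1},\sigma_*]$, and condition on $\mathcal F_t$. By (8.4) and (8.1), at least $cm$ rows have $\pi_k\ge1/2$ and conditional probability at least $c$ of lying in $\mathcal A(\sigma_*,R_0)$.

Let $h=\tilde H_{t,k}$ be such a row. By (8.5), the standard deviation of $h_j$ lies in $[\sigma_*/2,K]$. Its mean is bounded, because $\mathbb P(0<h_j\le\sigma_*)\ge c$. So its density is bounded below on $[0,\sigma_*]$.

Write $h=h'+h_jz$ with $h'$ independent of $h_j$. By (8.5), $\max_i|z_i|\le K/\sigma_*$. Hence $\max_i|h'_i|\le R_0+K$ with probability at least $c$, and
$$
\mathbb P\big((h,Y_k)\in\mathcal A(\sigma,R_0+2K)\big)\ge c\sigma .
$$
Every row with $\pi_k\ge1/2$ also satisfies $\mathbb Ee^{-|h_j|/\sigma}\le C\sigma$. By (8.1), there are constants $\beta',\kappa'>0$ such that it is likely that
$$
\Psi_t(\sigma,R_0+2K,\kappa')\ge\beta'\sigma .\tag{8.6}
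$$
This statement concerns only $\tilde H_t$ and $Y$. It can therefore be used with any other order of queries.

**(Step 4).** We prove part (1). Use the order
$$
XW_t,\quad X^\top S_t,\quad X\tilde W_t,\quad X^\top\tilde S_t .
$$
Let $\rho_t$ be the distance from $\tilde w_t$ to the span of $\mu_*$ and the columns of $W_0,\dots,W_t,\tilde W_0,\dots,\tilde W_{t-1}$. Clearly $\rho_t\le\|\Delta_t\|$.

In this order, $W_{t+1}$ is known before $X^\top\tilde S_t$ is queried. Let $c_*\le\sigma_*$, and apply Lemma 8.2 and (8.6) with $\sigma=c_*\delta_t$. For $t<\tau$, this gives
$$
\rho_t\ge c_*\delta_t\quad\Longrightarrow\quad\rho_{t+1}^2\ge c\,c_*\delta_t\ge(c_*\delta_{t+1})^2,
$$
provided also $c_*\le c$. By a union bound, this holds for all neurons $j$. It remains to start the induction for one of them.

Under (P1), some column of $B$ has norm at least $q^{-1/2}$. Its projection onto the span of $\mu_*$ and $W_0$ is $o(1)$. So $\rho_0\ge c\varepsilon$.

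Under (P2), choose $j$ with $|S_{0,1j}|\ge\alpha q^{-1/2}$. The $j$-th column of $\tilde S_0-S_0$ is $-S_{0,1j}e_1$. Let $\mathcal U$ be the column span of $S_0$. The rows of $S_0$ are exchangeable, so $\mathbb E(P_{\mathcal U})_{11}\le q/m$. Thus $\operatorname{dist}(e_1,\mathcal U)\to1$ in probability, and (8.2) gives $\rho_1\ge cm^{-1/2}=c\delta_1$.

**(Step 5).** We prove part (2). It suffices to bound both runs by a constant depending only on $(K,q)$, and to apply part (1) with that constant in place of $K$.

Write the gradient as $G_0(W)-G_1(W)$, where $G_0$ contains the network outputs $f_k=f_{W,a}(X_k)$ and $G_1$ contains the labels. Let $Q=m^{-1}\sum_kf_k^2$, summed over the undeleted samples.

For large $\phi$, we have $\|X\|_{\rm op}^2\le2m$ with high probability. Then $\|G_0\|^2\le2Q$, and homogeneity gives $\langle W,G_0\rangle=Q$. Since the $a_j$ are positive, (8.3) applied to the half-spaces $\{\langle x,w\rangle\ge|w|\}$ gives $Q\ge c\|W\|^2$. Hence, for $\eta_t\le1/2$,
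$$
\|W-\eta_tG_0\|^2\le\|W\|^2-\eta_tQ\le(1-c)\|W\|^2 .
$$

The part of $G_1$ that comes from $\varphi_*$ is bounded by (A2). For the noise part, condition on $X$. By Sauer's lemma, a neuron has at most $(e\phi)^n$ on/off patterns over the sample. For each pattern, the corresponding column of the noise part is Gaussian with covariance at most $2\theta^2m^{-1}I_n$. A union bound shows that all these vectors have norm at most $C\theta(\phi^{-1}\log\phi)^{1/2}\le C$.

Thus $\|W_{t+1}\|\le(1-c)\|W_t\|+C$ for all $t$, and the same holds for $\tilde W_t$.

**(Step 6).** We prove part (3). For $q=1$,
$$
\mathfrak S(h,y,a)=a^2h_+-ay\mathbf 1\{h>0\}.
$$
Put $D=X\Delta_t$ and $A=\sum_kY_k^2\,\mathbf 1\{|\tilde H_{t,k}|\le|D_k|\}$. With high probability, $\max_k|Y_k|\le\mathsf L$ and $\|Y\|_{(4)}\le C$.

Under (P2), $\tilde W_t$ is independent of $X_1$, so it is likely that $|\tilde H_{t,1}|\le\mathsf L$. The deleted row then satisfies $|S_{t,1}|\le|D_1|+\mathsf L$. Under either perturbation, (2.1) therefore gives
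$$
\|\Delta_{t+1}\|^2\le C\big(\|\Delta_t\|^2+A/m+\mathsf L/m\big).
$$

Use the order (7.1) and condition on $\mathcal F_t$. By (8.5) and (6.1), every row with $\pi_k\ge1/2$ satisfies
$$
\mathbb P\big(|\tilde H_{t,k}|\le|D_k|\big)\le C\big(|(\bar X_t\Delta_t)_k|+\|\Delta_t\|\big).
$$
By Cauchy–Schwarz, $\bar A\le Cm\|\Delta_t\|+\mathsf L$. Now use (8.1) and the bound on $\|\Delta_t\|$ from Step 5. It is likely that
$$
\|\Delta_{t+1}\|^2\le C\big(\|\Delta_t\|+\mathsf L/m\big).
$$

Under (P1) we start from $\|\Delta_0\|=\delta_0$, and under (P2) from $\|\Delta_1\|\le C\delta_1$. From that time on, $\mathsf L/m\le\delta_t$. Induction gives $\|\Delta_t\|\le C_*\delta_t$ for any sufficiently large $C_*$. ∎
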